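# Posterior Sampling with Gaussian Neural Network Dynamics: Exponential Over-Exploration and a $\sqrt T$ Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for model-based reinforcement learning depend on the eluder dimension, which is exponential for ReLU networks. Zhang (2022) argued that posterior sampling (PSRL) therefore over-explores with neural models, and proposed maximizing the posterior mean value instead. We analyze both rules when the dynamics is a finite-width ReLU network drawn from the standard Gaussian prior.

Consider a task with linear reward, quadratic action cost, and input dimension $d$ much larger than the width. At every depth, exact PSRL asymptotically earns at most a $\sqrt2-1$ fraction of the optimal return for $\exp(d^{\Omega(1)})$ episodes. With one hidden layer it earns no more than doing nothing, planning against $K$ samples earns at most $(1-1/K)/2$, and the posterior mean rule earns exactly $1/2$.

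Conversely, $\sqrt T$ episodes of random actions give PSRL regret $\mathrm{poly}\cdot\sqrt T$. This holds at every fixed depth, for general rewards and horizons, on all but a small fraction of networks.

## 1 Introduction

Model-based reinforcement learning (MBRL) fits a model of the dynamics and plans in it. In practice the model is a neural network. The general guarantees for optimism and PSRL scale with the eluder dimension [2, 3], which is exponential already for one ReLU neuron [4].

Zhang [1] proposed that this reflects a real failure. A sampled network contains features that the true one lacks, the agent spends its actions pursuing them, and each attempt rules out almost nothing. Conservative Dual Policy Optimization (CDPO) was designed to avoid this by optimizing the posterior mean value.

The eluder dimension is a worst-case quantity, so it leaves three questions open. Does PSRL over-explore on a typical network? How much does the conservative update recover? Can any such method reach the global optimum with polynomial regret? We answer all three for the standard Gaussian prior. On one simple task, with one hidden layer, the limiting fractions of the optimal return are as follows.

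| Update rule | Fraction of optimal return |
|---|---|
| PSRL | at most $0$ |
| Average of $K$ posterior samples | at most $(1-1/K)/2$ |
| Exact conservative update | $1/2$ |
| PSRL after a random warm start | $1$ |

A version of the first row holds at every depth. The last row follows from a general $\sqrt T$ regret bound for deep ReLU dynamics, polynomial in dimension, width and horizon. We know of no earlier exponential lower bound for exact posterior sampling under this prior on a polynomially learnable task. Nor do we know of an earlier regret bound of this form for deep networks.

## 2 Background

### 2.1 Model-Based Reinforcement Learning

States lie in $\mathbb R^m$, and $x=(s,a)\in\mathbb R^d$. An episode follows
$$s_0\sim\mathcal N(0,I),\qquad a_h=\mu_h(s_h)+\sigma\xi_h,\qquad s_{h+1}=f_{\theta^*}(x_h)+\sigma\xi'_h,$$
with independent standard Gaussian noise and $\sigma\le1$. It lasts $H$ steps, and stops early if $\|s_h\|>N$ for some $h\ge1$.

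The integer $N\ge2$ is any upper bound on $d$, $H$, $1/\sigma$ and the width $n$. The policy class $\Pi$ is any set of policies whose means $\mu_h$ are bounded by $N$ and are $N$-Lipschitz. The reward is known and satisfies $|r(x,s')|\le N(1+\|x\|^2+\|s'\|^2)$. We write $J_\theta(\pi)$ for the expected return.

The model has $L$ hidden layers of width $n$:
$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=(z^\ell)_+,\qquad f_\theta=z^{L+1}.$$
Under the prior $\phi$, all parameters are independent centered Gaussians. Their variance is $1/d$ in $W^1$, $2/n$ in the later matrices, and $1$ in the biases.

### 2.2 Cumulative Regret

Let $\pi^*$ be optimal in $\Pi$ for $\theta^*$, and let $\mathcal H_t$ be the data before episode $t$. The regret is $\sum_{t\le T}[J_{\theta^*}(\pi^*)-J_{\theta^*}(\pi_t)]$. Its expectation with $\theta^*$ drawn from the prior is $\mathrm{BayesRegret}(T)$. As in [1, 2], we assume exact, measurable oracles for optimization and posterior sampling.

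## 3 Provable MBRL with Neural Models

**Posterior Sampling.** PSRL draws $\theta_t$ from the posterior and plays an optimal policy for it. It is known that Thompson sampling can ignore informative actions [5], waste effort on hard-to-learn optima [6], and fail in high dimension under specially constructed priors [7]. Here the prior is the usual initialization distribution and is correctly specified.

**Conservative Updates.** The *conservative update* maximizes $\mathbb E[J_{\theta^*}(\pi)\mid\mathcal H_t]$. Its practical form, the *$K$-model update*, maximizes the average value over $K$ fresh posterior samples. CDPO restricts these updates to a trust region around the optimal policy of a reference model. Unless stated otherwise we omit that restriction.

We do not use the regret comparison in [1, Theorem 5.1], whose proof sums confidence widths along policies that are never executed.

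**Complexity Measures and Regret Bounds.** Dong, Yang and Ma [4, Section 5] show that a rarely active neuron makes ReLU bandits exponentially hard in the worst case, and that optimism over-explores. They also show that maximizing an averaged model, with local probing, finds local maxima. Our arguments build on both ideas.

Bounds in the kernel regime [8, 9] depend on an effective dimension, and for ReLU kernels their exponent in $T$ tends to one as $d$ grows. At finite width, global guarantees are known for restricted networks with one hidden layer [10, 11].

## 4 Warm-Started Posterior Sampling

**Algorithm 1.**

1. In each of the first $T_0=\lceil\sqrt T\rceil$ episodes, draw $a_0\sim\mathcal N(0,I)$ and use mean zero afterwards.
2. In all later episodes, run PSRL on all the data.

The *optimistic variant* replaces step 2 by maximizing $J_\theta(\pi)$ over $\pi\in\Pi$ and over $\theta$ in the confidence set of Appendix A.3.

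Exploring first and then linearizing is the strategy of [10, 12]. The work lies in justifying it for a deep, nonsmooth model, on states that may be far outside the warm-start distribution.

## 5 Analysis

We first study PSRL, then the conservative update, and then Algorithm 1. Complete proofs are in the appendices.

### 5.1 Over-Exploration of PSRL

The *pushing task* has $H=m=1$, $\sigma=d^{-1/2}$, $N=d$, and
$$r(s,a,s')=s'-\tfrac\lambda2\|a\|^2 .$$
A policy is a constant mean $\mu$ with $\|\mu\|\le d$. Fix $L$ and $0<p<q<1$, with $6p<q$ if $L\ge2$. Fix also $0<\omega<\min\{p,(1-q)/2\}$, and put
$$n=\lceil d^p\rceil,\qquad\lambda=d^{-q/2},\qquad T_d=\exp(d^\omega).$$
With $\theta^*\sim\phi$, the *score* of $\pi_t$ is $\mathbb EJ_{\theta^*}(\pi_t)/\mathbb EJ_{\theta^*}(\pi^*)$. As $d\to\infty$ the denominator is $\Theta(1/\lambda)$, and the idle policy $\mu=0$ has score $o(1)$.

**Theorem 5.1 (PSRL Over-Explores at Every Depth).** Uniformly over $t\le T_d$, the score of PSRL is at most $\sqrt2-1+o(1)$. The conservative update, applied to PSRL's own history, scores at least $\frac12-o(1)$ more.

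*Proof sketch.* Optimal actions have norm $O(1/\lambda)$. This is enough to switch on a neuron whose weights are known, but too little to switch one on by chance. So the neurons with negative bias, about half of the first layer, are never observed. Each posterior sample redraws their weights, and PSRL spends half of its action cost on the redrawn directions.

### 5.2 The Value of the Conservative Update

Call an algorithm *moderate* if, for some constant $B$ and with probability $1-o(1)$, it has $\|\mu_t\|\le B/\lambda$ for all $t\le T_d$.

**Theorem 5.2 (The Conservative Update Recovers Exactly One Half).** Let $L=1$.

1. For fixed $K$, the $K$-model update has score at most $\frac12(1-1/K)+o(1)$, uniformly over $t\le T_d$. The case $K=1$ is PSRL.
2. Every moderate algorithm has score at most $\frac12+o(1)$, uniformly over $t\le T_d$.
3. There is a constant $C$ such that, for $d^C\le T\le T_d$, the conservative update has average score $\frac12+o(1)$ over its first $T$ episodes.

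By (1) below, any algorithm whose value stays above that of the idle policy minus $O(1/\lambda)$ is moderate. So is CDPO with any trust region and any $O(1)$-Lipschitz reference model. The conservative update is therefore asymptotically the best of these algorithms. None of them approaches the global optimum before time $T_d$.

### 5.3 Global Optimality after a Warm Start

**Theorem 5.3 (Polynomial Regret at Every Depth).** For every $L$ there is $C_L$ with the following property. Suppose that $\min(n,d)\ge C_L\log N$, and that $L\ge2$ or $n\le d$. Then there is a set $\mathcal R$, independent of the reward and of $\Pi$, with $\phi(\mathcal R)\ge1-1/N$, such that for all $T\le e^N$:

1. Under any prior supported on $\mathcal R$, Algorithm 1 has $\mathrm{BayesRegret}(T)\le N^{C_L}\sqrt T$.
2. For every $\theta^*\in\mathcal R$, the optimistic variant has expected regret at most $N^{C_L}\sqrt T$.
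3. Under $\phi$ itself, if returns lie in $[0,1]$, Algorithm 1 has $\mathrm{BayesRegret}(T)\le N^{C_L}\sqrt T+2T/N$.

*Proof sketch.* The warm start determines the parameters to accuracy about $T^{-1/4}$. On its own this gives regret $T^{3/4}$. We also show that no neuron of a typical network is both nearly zero and nearly flat anywhere in a large ball. Hence no policy can concentrate its inputs near the kinks. The model is then linear in its parameters up to average error $T^{-1/2}$, and a linear potential argument applies.

**Corollary 5.4.** On the pushing task, at every depth, Algorithm 1 has average score $1-o(1)$ for $d^{C}\le T\le T_d$, where $C$ depends only on $L$.

The failure in Theorem 5.1 thus comes from the exploration rule, since the task is polynomially learnable.

## 6 Conclusions & Future Work

The over-exploration described in [1] occurs for typical Gaussian networks. With one hidden layer, the conservative update removes the wasted action cost but reaches only half of the optimum. A vanishing fraction of random actions reaches all of it, at every depth.

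The lower bounds require width much smaller than $d$, and for finite $K$ we bound the score only from above. The constant $C_L$ is large, and all results concern samples rather than computation. Whether unmodified PSRL is efficient for wide networks remains open.

## A Proofs

### A.1 Proof of Theorem 5.1

Put $v=\lambda\mu$, $\kappa=\lambda\sqrt n$ and $\epsilon=(\lambda^2d)^{-1/4}$. Both $\kappa$ and $\epsilon$ vanish polynomially, and $\sqrt{n/d}\le\kappa$.

**Step 1: the homogeneous limit.** Let $A$ consist of the action columns of $W^1$. Let $g(z)$ be the output when all biases are deleted and the first preactivation is $z$. Put $V=\max_{\|z\|\le1}g(z)$.

With probability $1-e^{-\Omega(n)}$ we have $\|W^\ell\|\le4$, $\|b^\ell\|\le2\sqrt n$ and $\|AA^\top-I\|=O(\sqrt{n/d})$. By homogeneity of the ReLU, for all $v$,
$$\lambda J_\theta(v/\lambda)=g(Av)-\tfrac12\|v\|^2+O(\kappa).\tag{1}$$
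If $v$ is optimal for $\theta$, then $z=Av$ maximizes $g(z)-\frac12\|z\|^2$ up to $O(\kappa)$. Hence
$$\lambda\max J_\theta=\tfrac12V^2+o(1),\qquad\|z\|=V+o(1),\qquad\|v-A^\top z\|=o(1).\tag{2}$$

A maximizer of a mixture of the $J_\theta$ has $\|v\|$ at most the mixture's average Lipschitz constant, since otherwise shrinking $v$ would improve it. Each posterior sample has marginal law $\phi$, so the $K$-model update is moderate. The conservative update is moderate by Markov's inequality applied to $\mathbb E[(\mathrm{Lip}f_{\theta^*}-4^{L+1})_+\mid\mathcal H_t]$.

For these rules $\lambda J_{\theta^*}(\pi_t)$ has bounded second moment. For any rule its positive part does. We may therefore discard events of probability $o(1)$.

**Step 2: $\mathbb EV^2=\Theta(1)$.** The upper bound follows from the operator norms. For the lower bound, take $e^{c_1n}$ nonnegative unit vectors at pairwise distance $\Omega(1)$.

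Given two nonnegative vectors, a Gaussian row has nonnegative inner product with both with probability at least $1/4$. With probability at least $1/6$, this holds and the two products also differ by a tenth of the standard deviation of their difference. For small $c_1$, Hoeffding's inequality and a union bound show that each layer shrinks all pairwise distances by at most a constant factor. Sudakov's inequality for the output layer gives $\mathbb EV=\Omega(1)$.

**Step 3: dormant neurons are not observed.** Call $D=\{i:b^1_i<-\epsilon\}$ the dormant set. Couple a run of a moderate algorithm with a run in which these neurons are deleted. The runs agree until a dormant neuron fires.

In the second run, the inputs are independent of the dormant rows of $W^1$, given the other parameters. An input of norm $O(1/\lambda)$ thus fires a given dormant neuron with probability $\exp(-\Omega(\epsilon^{-2}))$. In the first run, all inputs have such a norm with probability $1-o(1)$. So the runs agree up to $T_d$ with probability $1-o(1)$.

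Redrawing the dormant rows of $\theta^*$ therefore changes the law of $(\mathcal H_t,\mu_t,\theta^*)$ by $o(1)$ in total variation. In particular, with probability $1-o(1)$,
$$\|A^*_{D^*}v_t\|=o(1).\tag{3}$$

Given $\mathcal H_t$, the truth and $K$ posterior samples are i.i.d. Redrawing the dormant rows of all $K+1$ networks thus also changes their joint law by $o(1)$. Let $E$ stack the dormant rows of $A$ from the $K$ samples, and let $E'$ stack all the other rows of the $K+1$ matrices. With probability $1-o(1)$,
$$\|EE^\top-I\|+\|E'E^\top\|=O(\sqrt{n/d}).\tag{4}$$

**Step 4: half of the optimal action is dormant.** We claim that the vector $z$ in (2) satisfies
$$\mathbb E\|z_D\|^2=\tfrac12\mathbb EV^2+o(1).\tag{5}$$
Let $\hat z$ be an exact maximizer of $g(z)-\frac12\|z\|^2$, chosen independently of the biases. It has norm $V$, so it satisfies (5). It suffices to show that $\sum_i|z_i^2-\hat z_i^2|\to0$ in probability.

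For $L=1$ with output weights $c$, we have $\hat z=c_+$, and the claim follows from
$$g(z)-\tfrac12\|z\|^2\le\tfrac12\|c_+\|^2-\tfrac12\|z_+-c_+\|^2-\tfrac12\|z_-\|^2.\tag{6}$$

For $L\ge2$ we use an isolation argument in the spirit of [13]. Since $g$ depends only on $z_+$, we have $\|z_-\|^2=O(\kappa)$. Put $\rho_i=\|W^2e_i\|^{-2}$ and $y_i=(z_i)_+/\sqrt{\rho_i}$. Then $g(z)=\tilde g(y)$, where $\tilde g$ uses the normalized columns of $W^2$ and is independent of $\rho$.

We may assume that $\tilde g$ is $O(1)$-Lipschitz and that $\rho\in[1/4,1]^n$. The $\rho_i$ are independent, with density $O(\sqrt n)$ on this range. The function
$$\Psi(\rho)=\max_{y\ge0}\Big[\tilde g(y)-\tfrac12\sum_i\rho_iy_i^2\Big]$$
is convex and $O(1)$-Lipschitz in each coordinate on $[1/8,2]^n$.

Every $O(\kappa)$-maximizer satisfies $\Psi(\rho\pm he_i)\ge\Psi(\rho)\mp hy_i^2/2-O(\kappa)$. So the values of $y_i^2$ over all such maximizers lie in an interval of length
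$$\tfrac2h\big[\Psi(\rho+he_i)+\Psi(\rho-he_i)-2\Psi(\rho)+O(\kappa)\big].$$
The second difference is nonnegative and integrates to $O(h^2)$ over $\rho_i$. The expected sum of the lengths is therefore $O(n^{3/2}h+n\kappa/h)$. At $h=\sqrt\kappa\,n^{-1/4}$ this is $O(\sqrt{n^3\lambda})=o(1)$, which proves (5).

**Step 5: conclusion.** Let $v,z,A,D$ belong to the PSRL sample, and put $v'=v-A_D^\top z_D$. By (2) and (4), $\|v'\|=\|z_{D^c}\|+o(1)$ and $\|A^*(v-v')\|=o(1)$. By (1),
$$\lambda J_{\theta^*}(v/\lambda)\le V^*\|z_{D^c}\|-\tfrac12\|z\|^2+o(1).$$
By Cauchy–Schwarz and (5), its expectation is at most $(2^{-1/2}-\frac12)\mathbb EV^2+o(1)$. Dividing by $\frac12\mathbb EV^2$ gives $\sqrt2-1$.

Replacing $v$ by $v'$ raises $\lambda J_{\theta^*}$ by $\frac12\|z_D\|^2+o(1)$, and so raises the score by $\frac12+o(1)$. Given $\mathcal H_t$, the action $v'$ is independent of $\theta^*$. The conservative update therefore does at least as well. ∎

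### A.2 Proof of Theorem 5.2

Here $V^2=\|c_+\|^2\to1$, so the score is $2\lambda\mathbb EJ_{\theta^*}(\pi_t)$ up to a factor $1+o(1)$. Each of the index sets $D$, $D^c$ and $\{b_i^1>\epsilon\}$ carries $\frac12+o(1)$ of $\|c_+\|^2$.

**Part 2.** By (1) and (3), $\lambda J_{\theta^*}\le\|v\|/\sqrt2-\frac12\|v\|^2+o(1)\le\frac14+o(1)$.

**Part 1.** Let $P$ project onto the row space of $E$. By (4), the averaged objective is, up to $o(1)$, a function of $Pv$ plus a function of $v-Pv$. The first has the form in (6), with the samples' dormant output weights divided by $K$. Hence $\|Pv\|^2=1/(2K)+o(1)$. By (3) and (4),
$$\lambda J_{\theta^*}\le\frac{\|v-Pv\|}{\sqrt2}-\frac{\|v-Pv\|^2}2-\frac1{4K}+o(1)\le\frac14-\frac1{4K}+o(1).$$

**Part 3.** The upper bound is part 2. For the lower bound, write $\mathbb E_t$ for the posterior mean. Let $\bar\chi_i$ be the probability that neuron $i$ fires under the policy $\mu$. Then
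$$G_\theta(\mu):=\nabla_\mu\mathbb E_{s,\xi}f_\theta(s,\mu+\sigma\xi)=A^\top(c\odot\bar\chi)=\sigma^{-1}\mathbb E_{s,\xi}[\xi f_\theta].$$
With probability $1-o(1)$ the conservative update is interior, so $v_t=\mathbb E_tG_\theta(\mu_t)$.

We first show that this gradient is learned. Round $\theta^*$ to a grid of mesh $1/T$. The rounded parameter has entropy $d^{O(1)}\log T$. The expected KL divergence between the laws of the history under the two parameters is $d^{O(1)}$. Thus $I(\theta^*;\mathcal H_{T+1})\le d^{O(1)}\log T$.

This information equals $\sum_t\mathbb E\,\mathrm{KL}(P_t\|\bar P_t)$, where $P_t$ and $\bar P_t$ are the true and predictive laws of $s'$ given $x_t$. Any two laws satisfy
$$|\mathbb E_PY-\mathbb E_QY|^2\le2(\mathbb E_PY^2+\mathbb E_QY^2)\,\mathrm{KL}(P\|Q).$$
The last formula for $G$ and Cauchy–Schwarz now give
$$\frac1T\sum_{t\le T}\mathbb E\|G_{\theta^*}(\mu_t)-\mathbb E_tG_\theta(\mu_t)\|\le d^{O(1)}\sqrt{\log T/T}\le d^{-2}.$$

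So for a uniform $t\le T$, with probability $1-o(1)$, the true network satisfies $\|v_t-A^\top(c\odot\bar\chi)\|\le1/d$. Then $z:=Av_t=c\odot\bar\chi+e$ with $\|e\|^2=O(n/d)$. Neuron $i$ has preactivation $z_i/\lambda+b_i^1+\zeta_i$, where the input noise satisfies $\sum_i\mathbb E\zeta_i^2=O(n/d)$.

If $c_i>0$ and $b_i^1>\epsilon$, Markov's inequality gives $1-\bar\chi_i\le\mathbb E(e_i/\lambda+\zeta_i)^2/\epsilon^2$. These bounds sum to $O(n\epsilon^2)$, and $\max_ic_i^2=O(\log n/n)$. Therefore $\|c\odot\bar\chi\|^2\ge\frac12-o(1)$.

Finally, $|(z_i)_+-\bar\chi_iz_i|\le\lambda\mathbb E|b^1_i+\zeta_i|$, so $g(z)=\|c\odot\bar\chi\|^2+o(1)$. By (1), $\lambda J_{\theta^*}=\frac12\|c\odot\bar\chi\|^2+o(1)\ge\frac14-o(1)$. ∎

### A.3 Proofs of Theorem 5.3 and Corollary 5.4

Let $\mathcal R$ be the set of networks all of whose outputs are regular (Definition B.1). Lemma B.2 gives $\phi(\mathcal R)\ge1-1/N$. Here $\lesssim$ hides a factor $N^{C}$ with $C$ depending only on $L$, so that $\log T\lesssim1$.

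An input has norm above $N^2$ with probability at most $e^{-N^2}$. Such inputs contribute $O(1)$ to the regret, and we omit them from all sums.

**Step 1: reduction to prediction error.** On $\mathcal R$, the reward-to-go is $\lesssim1+\|x\|^2+\|s'\|^2$. Its Gaussian average over $s'$ therefore has Lipschitz constant $\lesssim1$ in the mean of $s'$, on the relevant ball. Telescoping over steps gives, for $\theta,\theta^*\in\mathcal R$,
$$J_\theta(\pi)-J_{\theta^*}(\pi)\lesssim\mathbb E_{\theta^*,\pi}\sum_h\|f_\theta(x_h)-f_{\theta^*}(x_h)\|+e^{-N}.\tag{7}$$
The expected regret of a PSRL episode is $\mathbb E[J_{\theta_t}(\pi_t)-J_{\theta^*}(\pi_t)]$. For optimism the same difference bounds the regret whenever $\theta^*$ is in the confidence set.

**Step 2: localization.** Apply Lemma B.5 to each output, with $\delta=e^{-3N}$. Let $\mathcal C_t\subset\mathcal R$ be the intersection of the resulting confidence sets. It has $\beta\lesssim1$.

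The event $\theta^*\in\mathcal R\setminus\mathcal C_t$ has probability at most $2m\delta$, and so does the same event for a posterior sample. Fix an output. When $\theta_t,\theta^*\in\mathcal C_t$,
$$\sum_{x\in\mathcal H_t}(f_{\theta_t}-f_{\theta^*})^2(x)\lesssim1.\tag{8}$$

The first inputs of the warm-start episodes are i.i.d. standard Gaussian. Bernstein's inequality and a union bound over a $\delta$-net of pairs of networks turn (8) into $\|f_{\theta_t}-f_{\theta^*}\|_\gamma^2\lesssim1/T_0$, except with probability $\delta$. By Lemma B.3,
$$f_{\theta_t}=f_{\theta^*+\Delta_t},\qquad\|\Delta_t\|\le\rho,$$
for a deterministic $\rho\lesssim T^{-1/4}$. We may assume $\rho\le1$, as otherwise $T\lesssim1$.

**Step 3: linearization.** Call $x$ *near a kink* if some hidden preactivation of $\theta^*$ has absolute value at most $N^C\rho$. Choose $C$ so that at every other $x$, no perturbation of norm $\rho$ changes a gate. Put $\psi(x)=0$ near a kink and $\psi(x)=\nabla_\theta f_{\theta^*}(x)$ elsewhere.

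With its gates fixed, the output is a polynomial in $\theta$. Hence
$$|f_{\theta_t}(x)-f_{\theta^*}(x)-\psi(x)^\top\Delta_t|\lesssim\rho^2+\rho\,\mathbf 1[x\text{ near a kink}].\tag{9}$$
By Lemma B.4, the right side has conditional expectation $\lesssim\rho^2$ at every step.

Let $\Lambda_t=I+\sum_{x\in\mathcal H_t}\psi(x)\psi(x)^\top$. Only points away from the kinks contribute. So (8) and (9) give $\Delta_t^\top\Lambda_t\Delta_t\lesssim1+T\rho^4\lesssim1$, and therefore $|\psi(x)^\top\Delta_t|\lesssim\|\psi(x)\|_{\Lambda_t^{-1}}$.

The elliptical potential lemma [14, Lemma 11] states that $\sum_i\min(1,\|\psi_i\|^2_{\Lambda^{-1}})\le2\log\det\Lambda_{T+1}$ when $\Lambda$ is updated after each input. Within one episode $\Lambda$ grows by a factor $\lesssim1$, and $\|\psi\|\lesssim1$. By Cauchy–Schwarz, $\sum_{t,h}\|\psi(x_{t,h})\|_{\Lambda_t^{-1}}\lesssim\sqrt T$.

Sum (7) over episodes and outputs. The warm start and the episodes with $\theta_t,\theta^*\in\mathcal R$ contribute $\lesssim T_0+\sqrt T+T\rho^2\lesssim\sqrt T$. This proves parts 1 and 2.

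Under $\phi$, one of $\theta_t,\theta^*$ lies outside $\mathcal R$ with probability at most $2/N$, which gives part 3. On the pushing task this event costs $o(1/\lambda)$ per episode, by the second moment bound in Step 1 of A.1. The corollary follows. ∎

## B Useful Lemmas

In this appendix networks have one output. Let $\gamma=\mathcal N(0,I_d)$ and $\|f\|_\gamma^2=\int_{\|x\|\le N}f^2d\gamma$. For a hidden neuron $u$, its *gate* is $\chi_u(x)=\mathbf 1[z_u(x)>0]$.

Given any gate pattern $\chi$, replace each $h_u$ by $\chi_uz_u$. This produces affine preactivations $z_u^\chi$ and an affine output $F(\chi)$. We measure affine functions by the Euclidean norm of their coefficients.

With the gates frozen at $\chi(x)$, let $\nu_u(x)=\nabla z_u$ and $c_u(x)=\partial f/\partial h_u$. Changing only gate $u$ changes the gradient of the output by $\pm c_u\nu_u$. For a set $U$ of neurons, a *$U$-cube* is a set of $2^{|U|}$ inputs whose gates agree off $U$ and take every pattern on $U$.

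Put $\alpha=3^{-L}$, $\eta=\alpha^5/(8L)$ and $M=N^{m_0}$. Constants $C$ depend on $L$ but not on $m_0$. We choose the integer $m_0$ large in terms of these constants, and then $C_L$ large in terms of $m_0$. This also forces $N$ to be large.

**Definition B.1 (Regular Network).** A network is *regular* if the following hold.

- **(R1)** Every parameter has absolute value in $[N^{-7},N]$. The $n$-th singular value of $W^\ell$ is at least $N^{-7}$ for $2\le\ell\le L$, and for $\ell=1$ if $L=1$.
- **(R2)** For independent $x,y\sim\gamma$, with probability at least $1-M^{-5}$, all hidden $u$ and all $v\ne u$ satisfy
$$\langle\nu_u(x),\nu_u(y)\rangle\ge\alpha,\quad|\langle\nu_u(x),\nu_v(y)\rangle|\le\eta,\quad\|\nu_u(x)\|^2,\|\nu_u(y)\|^2\le1/\alpha.$$
- **(R3)** With $\gamma$-probability at least $1-M^{-2}$, all $|z_u|$ and $\|c_u\nu_u\|$ are at least $M^{-3}$.
- **(R4)** Call a pair of standard Gaussian vectors with correlation $\cos(\pi/2M)$ a *step*. With probability at least $1-M^{-3/2}$, a step changes at most one gate.
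- **(R5)** If $|U|\le L$ and $\gamma(B)\le M^{-1/4}$, some $U$-cube avoids $B$.
- **(R6)** For all $\|x\|\le N^2$ and all hidden $u$, $\max(|z_u(x)|,\|\nu_u(x)\|)\ge M^{-L}$.

Under (R1), every frozen affine map has norm at most $N^C$. In (R2), the cosine of $\nu_u(x)$ and $\nu_v(y)$ is at least $\alpha^2$ if $u=v$, and at most $\alpha^2/2$ in absolute value otherwise.

**Lemma B.2 (Random Networks Are Regular).** Under the hypotheses of Theorem 5.3, a network drawn from $\phi$ is regular with probability at least $1-CN^{-3}$.

*Proof.* We bound probabilities jointly over the network and its inputs, and then apply Markov's inequality. At a fixed input, any distinct preactivations have joint density at most one, because each has its own bias (compare [20]).

**(R1).** This follows from Gaussian tails and the standard bound $\mathbb P(s_{\min}(G)\le t/\sqrt n)\le Ct$ for a square standard Gaussian matrix.

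**(R2).** Put $n_0=\min(n,d)$. Each estimate below fails with probability $e^{-\Omega(n_0)}$, so the total failure probability is at most $M^{-6}$. We show by induction on the layer $\ell$ of $u$ that $\langle\nu_u(x),\nu_u(y)\rangle\ge3^{-\ell}$ and $\|\nu_u\|^2\le3^\ell$, together with the cross bounds. The first layer is immediate.

For $\ell\ge2$ we have $\nu_u=\mathsf J^\top w_u$, where $w_u$ is the incoming row and $\mathsf J$ is the Jacobian of $h^{\ell-1}$. This Jacobian has rank at most $n_0$, and the operator norms of the layers give $\|\mathsf J\|^2\le Cn/n_0$. By the Hanson–Wright inequality, $\langle\nu_u(x),\nu_u(y)\rangle$ is within $\eta$ of
$$\frac2n\sum_{j\text{ in layer }\ell-1}\chi_j(x)\chi_j(y)\langle\nu_j(x),\nu_j(y)\rangle .$$
The same holds with $y=x$.

We may assume $\langle x,y\rangle\ge-d$. Then $z_j(x)$ and $z_j(y)$ are nonnegatively correlated given the earlier layers, so at least $n/5$ neurons fire at both inputs. Both diagonal bounds follow. If $v\ne u$ lies in a layer at most $\ell$, the cross products are centered Gaussians in $w_u$ with variance at most $C/n_0$.

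**(R3).** The bound on $|z_u|$ follows from the density bound. For $c_u$, let $q^j=\partial h^j/\partial h_u$. Negating a neuron's row $w$ and its bias flips its gate and preserves $|w^\top q^j|$. So each coordinate of $q^{j+1}$ independently exceeds $\|q^j\|/(2\sqrt n)$ in absolute value with probability at least $1/4$.

Thus $\|q^L\|\ge N^{-C}$ except with probability $L(3/4)^n$. The Gaussian output row then gives $\mathbb P(|c_u|\le t)\le N^Ct$. Combine this with $\|\nu_u\|\ge\alpha^{3/2}$ from (R2).

**(R4).** A step has length at most $N/M$ except with probability $e^{-\Omega(d)}$. Changing two gates then requires two preactivations of size at most $N^C/M$. This has probability at most $N^CM^{-2}$.

**(R5).** We move along gradient directions, as in [21]. The case $U=\emptyset$ is trivial, so let $j=|U|\ge1$. Put $r=M^{-1/(20L)}$ and $Q=\{x:\|z_U(x)\|_\infty\le r\}$.

By the density bound, we may assume for all $U$ that
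$$\gamma\big(Q\cap\{|z_v|\le\sqrt r\text{ for some }v\notin U\}\big)\le N^Cr^{j+1/2}.\tag{10}$$
Since $\|h^\ell\|^2\le Cn$ except with probability $e^{-\Omega(n_0)}$, we may also assume that $\max_u|z_u(x)|\le C\sqrt{\log N}$ with $\gamma$-probability at least $0.9$.

Fix $y$ such that (R2) fails for a set of $x$ of measure at most $M^{-5}$. Let $Y$ have columns $\nu_u(y)$ for $u\in U$. Let $R$ be a large constant times $\sqrt{\log N}$. For $\|t\|\le R$ and any set $B'$, Cauchy–Schwarz gives $\mathbb P(x+Yt\in B')\le N^C\sqrt{\gamma(B')}$.

Hence, except with probability $1/M$, (R2) holds on all but a $1/M$ fraction of the segment from $x$ to $x+Yt$. Integrating along the segment,
$$z_U(x+Yt)-z_U(x)=Gt,\qquad G_{uu}\ge\frac\alpha2,\quad|G_{uv}|\le\frac\alpha{4L}\ \ (u\ne v).\tag{11}$$

Apply (11) on an $N^{-C}$-net of the sphere $\|t\|=R$. For a set $X$ of $x$ with $\gamma(X)\ge1/2$, we get $\|Y^\top x\|\le R$ and $\langle z_U(x+Yt),t\rangle>R$ on the whole sphere. By Brouwer's theorem, the image of the ball under $t\mapsto z_U(x+Yt)$ contains the unit ball.

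This map is $N^C$-Lipschitz, so the set of $t$ in the ball with $x+Yt\in Q$ has volume at least $N^{-C}r^j$. For $x\in X$, the Gaussian density at $x+Yt$ is at least $N^{-C}$ times that at $x$. Integrating over $x$ and $t$ gives $\gamma(Q)\ge N^{-C}r^j$.

Remove from $Q$ the set in (10). Remove also those $x$ for which (11) fails, or $x+Yt\in B$, at some $t\in\{\pm8r/\alpha\}^j$. The removed measure is at most $N^C(r^{j+1/2}+M^{-1/8})$, so some $x$ remains.

At its $2^j$ shifts, (11) makes the signs of $z_U$ equal to those of $t$. Every other preactivation moves by at most $N^Cr<\sqrt r$. These shifts form the required cube.

**(R6).** Let $u$ lie in layer $\ell$. If an earlier hidden layer is entirely inactive, then $z_u(x)$ equals one of at most $L$ quantities that do not depend on $x$. The density bound handles these.

Otherwise, follow the gradient of $z_u$ backward through the layers. It suffices to show that no layer shrinks it by more than a factor $M$. Fix $0\le j<\ell$ and a nonempty set $S$ of units in layer $j$, taking all inputs if $j=0$. Let $W_S$ be the corresponding columns of $W^{j+1}$.

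For a gate pattern $\chi$ on layers $j+1,\dots,\ell-1$, let $q^\chi=\partial z_u^\chi/\partial z^{j+1}$. Call $\chi$ *flat* if $\|W_S^\top q^\chi\|<\|q^\chi\|/M$. This property depends only on the weights. We must show that no $h\in\mathbb R^S$ with $\|h\|\le N^C$, fed into layer $j+1$, produces a flat pattern.

For a fixed $h$, condition on $z^{j+1}$ and on all later parameters. The rows of $W_S$ remain independent Gaussians with covariance at least $N^{-C}I$. So $h$ produces a flat pattern with probability at most $(N^C/M)^{|S|}$.

Now take an $N^{-C}$-net of size $N^{C|S|}$. Suppose that (R1) holds and that a point near the net point $h_0$ produces $\chi$. Add $(2\chi_v-1)N^{-3(L+2-i)}$ to the bias of each neuron $v$ in layer $i$, for $j<i<\ell$. Each shift exceeds the change propagated from earlier layers, so $h_0$ now produces $\chi$.

For fixed $\chi$, this is a translation that lowers the prior density by at most a factor of two. Summing over $\chi$, the probability that (R1) holds and a flat pattern occurs near $h_0$ is at most twice the probability of one at $h_0$. A union bound over the net and over $u,j,S$ gives at most $N^C\sum_{s\ge1}(N^C/M)^s\le N^{-3}$. ∎

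The next lemma reads neurons from jumps of the gradient, as in [15–17], and uses products of weights along paths, as in [18]. See [19] for exact identifiability. Here we need polynomial stability.

**Lemma B.3 (Stability).** If $\theta$ and $\theta'$ are regular, there is $\tilde\theta$ with $f_{\tilde\theta}=f_{\theta'}$ and $\|\tilde\theta-\theta\|\le M^{13}\|f_\theta-f_{\theta'}\|_\gamma$.

*Proof.* Put $\varepsilon=\|f_\theta-f_{\theta'}\|_\gamma$. We may assume $\varepsilon\le M^{-12}$, since otherwise $\tilde\theta=\theta'$ works.

Call $x$ *clean* if $\|x\|\le N$, the bounds in (R3) hold for both networks, and their affine pieces at $x$ differ by at most $M^7\varepsilon$. Under (R3), both networks are affine within distance $M^{-4}$ of $x$.

The set where $\|x\|>N$ or $|f_\theta-f_{\theta'}|>M^2\varepsilon$ has measure at most $2M^{-4}$. Each shifted point $x+M^{-4}e_i$ lies in it with probability at most $3M^{-4}$. Taking finite differences shows that $x$ is clean with probability at least $1-3M^{-2}$.

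**Step 1: matching gates.** Call a step *simple* if its endpoints are clean and each network changes at most one gate. This fails with probability at most $3M^{-3/2}$.

If one network changes a gate on a simple step, its gradient jumps by at least $M^{-3}$. The other gradient makes the same jump up to $2M^{-4}$. So the other network also changes a gate, and the two unit normals agree within $4/M$ up to sign.

Write $u\sim v$ if, with probability at least $M^{-2}$, a step is simple and changes $u$ in $\theta$ and $v$ in $\theta'$. Suppose $u\sim v$ and $\tilde u\sim\tilde v$. Since $M^{-4}>2M^{-5}$, two independent steps can realize these events with (R2) holding at their starting points for both networks. Comparing cosines shows that $u=\tilde u$ exactly when $v=\tilde v$. Thus $\sim$ is a partial bijection.

Join independent $x,y\sim\gamma$ by the $M$ steps through $x\cos(j\pi/2M)+y\sin(j\pi/2M)$. With probability at least $1-4M^{-1/2}$, gates change only in matched pairs. A binary variable that agrees with an independent copy with probability $1-t$ is constant with probability at least $1-t$.

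An unmatched gate would therefore be constant outside a set of measure $4M^{-1/2}$, contradicting (R5). So $\sim$ is a bijection $\iota$. Likewise, there are bits $\tau_u$ and a set $B$ with $\gamma(B)\le M^{-1/4}$ such that every $x\notin B$ is clean and satisfies $\chi'_{\iota(u)}(x)=\chi_u(x)\oplus\tau_u$ for all $u$. Denote this map of patterns by $\Gamma$.

**Step 2: extending to all patterns.** The difference
$$\Delta(\chi)=F(\chi)-F'(\Gamma\chi)=\sum_{|U|\le L}\Delta_U\prod_{u\in U}\chi_u$$
is a multilinear polynomial. Its alternating sum over a $U$-cube outside $B$ has norm at most $2^LM^7\varepsilon$. That sum equals $\Delta_U$ plus a sum of coefficients of higher degree. Downward induction on $|U|$ bounds every coefficient and every value of $\Delta$ by $M^8\varepsilon\le M^{-4}$.

**Step 3: matching layers and signs.** A *tail* is a set containing one neuron from each of the layers $\ell,\dots,L$, for some $\ell$. The nonconstant monomials of $F$ are exactly the tails, and by (R1) their coefficients have norm at least $N^{-C}$.

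Comparing coefficients of degree $L$ shows that $\iota$ and its inverse preserve tails of size $L$. Two distinct neurons lie in different layers exactly when such a tail contains both. So $\iota$ maps layers onto layers.

Let $\chi$ equal $\tau$ on layer $\ell$, and open one gate in each other layer. Then $\Gamma\chi$ closes a whole layer, so $\|\nabla F(\chi)\|\le M^{-4}$. Varying the open gates and using (R1) gives
$$\|W^{\ell+1}\mathrm{diag}(\tau^\ell)W^\ell\|\le N^CM^{-4}.$$
One of the two weight matrices has $n$-th singular value at least $N^{-7}$. The other has all entries at least $N^{-7}$ in absolute value. Hence $\tau^\ell=0$.

Now $F$ and $F'$ can be compared monomial by monomial. So $\iota$ preserves tails of every size, and hence each layer. Relabel $\theta'$ so that $\iota$ is the identity.

**Step 4: matching parameters.** Choose a tail starting at $u$. Let $w$ and $w'$ be the products of the weights along it, from $u$ to the output, in the two networks. The mixed difference of $F$ in the gates of this tail is $wz_u^\chi$. Therefore $\|wz_u^\chi-w'(z'_u)^\chi\|\le2^LM^8\varepsilon$ for all $\chi$.

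At a point outside $B$, the two preactivations have the same sign and size at least $M^{-3}$. So $w'/w$ is positive, and it lies in $[N^{-C},N^C]$.

For each $u$, multiply its incoming parameters in $\theta'$ by $w'/w$ and divide its outgoing weights by the same number. The result $\tilde\theta$ computes the same function. All its frozen maps, including the output, are within $N^CM^8\varepsilon$ of those of $\theta$.

Taking $\chi=0$ matches the first layer and all biases. Opening only gate $j$ and evaluating the next layer at $x=0$ matches $W_{uj}b_j$. Since $|b_j|\ge N^{-7}$, we obtain $\|\tilde\theta-\theta\|\le M^9\varepsilon$. ∎

**Lemma B.4 (Policies Cannot Concentrate near Kinks).** Let the network be regular and $\pi\in\Pi$. Given the earlier inputs, each input $x$ satisfies, for every hidden $u$ and every $t>0$,
$$\mathbb P\big(\|x\|\le N^2,\ |z_u(x)|\le t\big)\le N^CM^Lt.$$

*Proof.* We may assume $t<M^{-L}$. By (R6), some partial derivative of $z_u$ is at least $M^{-L}/\sqrt d$ in absolute value on this event.

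The state and action noises are Gaussian and $\mu_h$ is $N$-Lipschitz. So the density $\varrho$ of $x$ satisfies $\int|\partial_i\varrho|\le N^C$.

On a line in direction $e_i$, the function $z_u$ has at most $(n+1)^L$ affine pieces. The part of the event where $\partial_iz_u$ is large thus has length at most $N^CM^Lt$. On the same line, $\sup\varrho\le\int|\partial_i\varrho|\,dx_i$. Integrate over lines and sum over $i$. ∎

**Lemma B.5 (Confidence Sets [3, Proposition 2]).** Let $\mathcal F$ have values in an interval of length $B$ and sup-norm $\delta$-covering number $\mathsf N_\delta$. Observe $f^*\in\mathcal F$ at adaptively chosen inputs with $\sigma$-sub-Gaussian noise. With probability at least $1-2\delta$, for every $k$, the least squares estimate $\hat f_k$ satisfies
$$\sum_{i\le k}(\hat f_k-f^*)^2(x_i)\le\beta:=8\sigma^2\log\frac{\mathsf N_\delta}\delta+2\delta(k+1)\Big(8B+\sqrt{8\sigma^2\log(4(k+1)^2/\delta)}\Big).$$

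The confidence set consists of the functions that satisfy this inequality in place of $f^*$. We apply the lemma to $\{f_\theta\mathbf 1[\|x\|\le N^2]:\theta\in\mathcal R\}$, for which (R1) gives $B\le N^C$ and $\log\mathsf N_\delta\le N^C\log(1/\delta)$.
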